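# Learning Over-the-Air with Limited Bandwidth and Power: Uncoded Linear Projections Are Asymptotically Optimal for Gaussian Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study federated learning (FL) over a Gaussian multiple access channel (MAC). A parameter server (PS) trains a $d$-dimensional model from the fixed datasets of $M$ devices in $T$ iterations of $s$ channel uses each, where $s$ may be smaller than $d$. The data follow a generalized linear model with Gaussian features, a smooth log-concave likelihood, and a Gaussian parameter with any well-conditioned covariance. We let $d$, $M$ and the local dataset size grow, keeping $s$ and the total sample size proportional to $d$, and $T$ and the total signal-to-noise ratio (SNR) fixed.

In this regime we characterize the least quadratic risk over all interactive coding schemes, at every bandwidth ratio and SNR. It equals the value of a deterministic linear design problem, and it is attained by uncoded transmission of linear projections common to all devices. For an isotropic parameter, an explicit recursion bounds the optimal learning curve from below and becomes exact as the SNR grows. For ridge regression with at least $d$ samples, this high-SNR limit gives the exact convergence exponent. When $d/s$ is an integer, $\varepsilon$ is small and the condition number $\kappa$ is large, error $\varepsilon$ requires about $\frac18(1+s/d)\,d\sqrt\kappa\ln(1/\varepsilon)$ channel uses.

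## I. Introduction

When training data are held by wireless devices, the uplink limits how fast a model can be learned. Amiri and Gündüz [1] placed distributed stochastic gradient descent (DSGD) on a Gaussian MAC with fewer channel uses per iteration than model parameters. They compared a digital scheme, D-DSGD, with an analog scheme, A-DSGD, in which the devices sparsify their gradients, apply a common random projection, and transmit without coding. The analog scheme did better in their experiments. They also observed that, for a fixed total number of channel uses, shorter iterations help up to a point.

These comparisons leave open what the best scheme is. A device may run any computation on its data, keep any state, and use any code, and the downlink lets the devices adapt to everything the PS has received. We allow all of this and determine how well a model can be learned with a given bandwidth, power and number of iterations.

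### A. Prior Works

The advantage of uncoded transmission in computation and estimation over a MAC goes back to [2], [3]. For mean estimation, [4] shows that analog schemes with $s\ge d$ are within a logarithmic factor of optimal. For convex optimization with fresh stochastic gradients, [5], [6] give minimax bounds up to constant or logarithmic factors. Bit complexities of distributed estimation and regression are studied in [7], [8]. These results do not give an exact learning curve for datasets that are reused across iterations.

Exact curves are known for restricted algorithms. Bayes approximate message passing (AMP) [9] is optimal among first-order methods [10], [11], with no channel present. AMP with quantized messages is optimized in [12]. AMP with partial updates is analyzed in [13], where round-robin updates are found to be more efficient than full ones in spiked matrix estimation. Our scheme builds on [9] and [13].

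### B. Our Contributions

All results hold under the Gaussian data model and the scaling in Assumptions 1 and 2.

- Theorem 1 shows that uncoded linear projections are asymptotically optimal among all interactive schemes, jointly in bandwidth, power and number of iterations. The projections and the power allocation can be fixed before training.
- Theorem 2 gives explicit bounds for an isotropic parameter, which meet as the SNR grows.
- Corollary 1 gives the optimal convergence exponent of ridge regression in this high-SNR limit. Shorter iterations improve the exponent per channel use, but by a factor smaller than two.

The main work is the converse, which extracts a linear scheme with the same bandwidth and power from an arbitrary nonlinear code with feedback. It uses Talagrand's transportation inequality [15], a Hermite expansion in the spirit of [16], Gaussianity of random projections [17], conditioning on weak side information [18], [19], the van Trees inequality [20], and Louis's formula for observed information [21].

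### C. Notations

We write $[i]=\{1,\dots,i\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,Q\rangle=\operatorname{tr}(AQ^\top)$. A superscript $t$ stacks iterations $1,\dots,t$. A channel signal without a time index stacks all $T$ iterations. Mutual information $\mathsf I$ is in nats. Constants $c,C$ do not depend on $d$ or on the protocol.

## II. System Model

Device $m\in[M]$ holds a dataset $\mathcal B_m$ of $B$ samples.

**Assumption 1.** The parameter is $\theta\sim\mathcal N(0,\Lambda)$, with $\operatorname{tr}\Lambda=d$ and $c_0^{-1}I\preceq\Lambda\preceq c_0I$. Given $\theta$, the samples $(u_i,l_i)$ are independent, with
$$u_i\sim\mathcal N(0,I/d),\qquad \xi_i=\langle u_i,\theta\rangle,\qquad l_i\sim p(\cdot\mid\xi_i).$$
Labels lie in $\mathbb R$ or in a finite set, and $p$ is a fixed positive density. The functions $p$, $\rho=\partial_\xi\ln p$ and $\rho'=\partial_\xi\rho$ are continuous, and $-c_0\le\rho'\le0$.

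This covers linear, logistic and probit regression. The model is known to all parties.

At iteration $t\in[T]$ the PS receives
$$y(t)=\sum_{m=1}^M x_m(t)+z(t)\in\mathbb R^s,\qquad z(t)\sim\mathcal N(0,I),$$
with independent noise across iterations. In a *protocol*, $x_m(t)$ is any measurable function of $\mathcal B_m$, $y^{t-1}$, and private and common randomness. As in [1], we require
$$\frac1T\sum_{t=1}^T\|x_m(t)\|^2\le\bar P\quad\text{for every }m\text{ and every realization.}\tag{1}$$
The PS computes $\theta_T$ from its observations. Given a matrix $0\preceq W\preceq c_0I$, the *risk* is $\frac1d\mathbb E\langle\theta_T-\theta,W(\theta_T-\theta)\rangle$. Its infimum over protocols is $\mathcal R^*$.

**Assumption 2.** $T$ is fixed and $d,M,B\to\infty$, with
$$MB/d\to\alpha,\qquad s/d\to\delta,\qquad M\bar P/s\to\gamma,\qquad \alpha,\delta,\gamma\in(0,\infty).$$

Here $\gamma$ is the total SNR, and $M$ may grow arbitrarily slowly.

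The labels enter the results through one scalar function. Let $\omega$ and $\xi$ be the values of a standard Brownian motion at times $1-e$ and $1$, and let $l\sim p(\cdot\mid\xi)$. Define
$$g_e(l,\omega)=\mathbb E[\rho(l,\xi)\mid l,\omega],\qquad\Psi(e)=\mathbb E\,g_e(l,\omega)^2.\tag{2}$$
The function $\Psi$ is continuous on $[0,1]$. It is nonincreasing by the Markov property and Jensen's inequality. We put $\Psi(e)=\Psi(1)$ for $e>1$.

## III. Digital Transmission

Call a scheme *digital* if the devices deliver error-free bit strings, which may depend on all earlier strings, and the PS uses only these strings. When the sum capacity is shared equally, as in D-DSGD, each device delivers $O(d/M)$ bits. The following bound, of a type familiar from [4], [7], shows that this is too little.

**Proposition 1.** Under Assumptions 1 and 2, a digital scheme with $o(d)$ bits per device has risk at least $\operatorname{tr}(W\Lambda)/d-o(1)$. Asymptotically, it does no better than the output $\theta_T=0$.

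*Proof.* See Appendix B. ∎

## IV. Analog Projected Message Passing (A-PMP)

### A. Linear Designs

A *design* consists of numbers $a_t\ge0$ and matrices $H_t\in\mathbb R^{s\times td}$, $t\in[T]$. It describes the Gaussian experiment
$$\psi_t=a_t\theta+w_t,\qquad \check y(t)=H_t\psi^t+z(t),\tag{3}$$
where the $w_t$ are independent standard normal vectors. Let $D_t\in\mathbb R^{td\times d}$ stack $a_1I,\dots,a_tI$. Let $H^t$ be the block lower triangular matrix with block rows $H_1,\dots,H_t$. With $H=H^t$, put
$$J_t=D_t^\top H^\top(HH^\top+I)^{-1}HD_t,\qquad C_t=(\Lambda^{-1}+J_t)^{-1},\qquad e_t=\tfrac1d\operatorname{tr}C_t,$$
and $J_0=0$. Given $\check y^t$, the parameter has covariance $C_t$ and mean $\Gamma_t\check y^t$, where $\Gamma_t=C_tD_t^\top H^\top(HH^\top+I)^{-1}$.

**Definition 1.** A design is *$\eta$-feasible* if
$$\sum_{t=1}^T\|H_t\|_F^2\le(1+\eta)TM\bar P,\qquad \sum_{\tau\le t}a_\tau^2\le\alpha\Psi(e_{t-1})+\eta\quad\text{for all }t\in[T].\tag{4}$$
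It is *feasible* if this holds with $\eta=0$. Its *value* is $\operatorname{tr}(WC_T)/d$. The least value of a feasible design is $\mathcal D^*$.

The number of rows of $H_t$ expresses the bandwidth, and the first inequality expresses the power. The second limits the information that the devices can extract from their data when the broadcast model has error $e_{t-1}$.

**Lemma 1.** Every $\eta$-feasible design can be replaced by a feasible one such that
$$\sum_t\|H_t\|_F^2\le(1-\eta)TM\bar P,\qquad\|H_t\|\le1/\eta,\qquad a_t\in\{0\}\cup[\eta,\infty).\tag{5}$$
The change in value tends to zero with $\eta$, uniformly in $d$.

*Proof.* We have $H^\top(HH^\top+I)^{-1}H=I-(I+H^\top H)^{-1}$, which lies between $0$ and $I$. Multiplying each $H_t$ by $1-\eta$ therefore changes $C_t$ by $O(\eta)$ in norm. Deleting the singular values of each $H_t$ above $1/\eta$ changes $C_t$ by a bounded matrix of rank $O(\eta^2d)$.

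Now, for $t=1,\dots,T$ in turn, decrease $a_t$ as little as needed to satisfy (4) with zero slack and (5). This is possible because $e_t$ is nonincreasing in $t$. The matrix $C_t$ is Lipschitz in $(a_\tau)$, uniformly in $H$, and $\Psi$ is uniformly continuous. By induction, all these changes vanish with $\eta$. ∎

### B. The Scheme

Fix a feasible design satisfying (5). Let $\omega_t$ be the Brownian motion in (2) at time $1-e_{t-1}$, and let $\zeta_t$ be independent standard normal variables. Put $\Delta_t=\alpha\Psi(e_{t-1})-\sum_{\tau<t}a_\tau^2\ge a_t^2$, and define
$$h_t=\frac{a_t}{\Delta_t}\Big(g_{e_{t-1}}(l,\omega_t)-\sum_{\tau<t}a_\tau h_\tau\Big)+\Big(\frac{1-a_t^2/\Delta_t}{\alpha}\Big)^{1/2}\zeta_t,\tag{6}$$
with $0/0=0$. Since $g_{e_{t-1}}(l,\omega_t)=\mathbb E[\rho\mid l,\omega_1,\dots,\omega_t]$, induction gives
$$\alpha\,\mathbb E[h_th_\tau]=\mathbb 1\{t=\tau\},\qquad\alpha\,\mathbb E[h_t\rho]=a_t.\tag{7}$$
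Let $c_{t,\tau}=\alpha\,\mathbb E[\partial h_t/\partial\omega_\tau]$. Let $c'_{t,\tau}$ be $1/d$ times the trace of the $\tau$-th $d\times d$ block of $\Gamma_tH^t$.

> **Algorithm 1: A-PMP.** Initialize $\theta_0=0$. For $t=1,\dots,T$:
>
> *Device $m$ does:*
> 1. For each local sample, compute $\omega_{i,t}=\langle u_i,\theta_{t-1}\rangle-\sum_{\tau<t}c'_{t-1,\tau}h_{i,\tau}$, and then $h_{i,t}$ from (6).
> 2. Form $v_{m,t}=\sum_{i\in\mathcal B_m}h_{i,t}u_i$.
> 3. Send $x_m(t)=H_tv_m^t$, or stay silent if this would violate (1).
>
> *PS does:*
>
> 4. Form $o_t=\sum_{\tau\le t}c_{t,\tau}\theta_{\tau-1}$ and $\check y(t)=y(t)-H_to^t$.
> 5. Broadcast $\theta_t=\Gamma_t\check y^t$.
>
> Project the final output onto the ball of radius $2\sqrt d$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and fix $\eta>0$. For feasible designs satisfying (5), the risk of A-PMP is the value of the design plus $o(1)$.

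*Proof.* See Appendix A. ∎

**Remark 1.** As in A-DSGD, all devices use the same projection and no channel code. There is no local sparsification, and the projected vectors are gradients with modified sample weights.

## V. Optimality Analysis of A-PMP

Throughout this section, Assumptions 1 and 2 hold. Fix a sequence of protocols and $\eta\in(0,1/2)$, and put $\nu=1-\eta$. Constants may depend on $\eta$. We fix the common randomness and include the private randomness in $\mathcal B_m$.

### A. Preliminaries

We give the PS the partial sums of the signals over random groups of devices. To define them, write $z=z_0+\sum_mz_m$, with independent Gaussian terms of variance $\eta$ per entry for $z_0$ and $\nu/M$ for each $z_m$.

For a set $V$ of devices, let $x_V$ and $z_V$ be the sums over $V$. Put $y_V=x_V+z_V$ and $\Xi_V=(\mathcal B_m,z_m)_{m\in V}$. Let $U_V$ have the features of $V$ as its rows, let $\rho_V=(\rho(l_i,\xi_i))_i$ be the corresponding scores, and put $\phi_V=U_V^\top\rho_V$.

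We also supply the weak observation $\tilde\theta=(\lambda,\sqrt\lambda\,\theta+w)$. Here $w$ is standard normal and $\lambda$ is uniform on $[M^{-1/2},2M^{-1/2}]$, independently of everything else. Define
$$\mathcal H_t(S)=\sigma(y^t,\Xi_S,\tilde\theta),\qquad\mathcal Z(S)=\sigma(\theta,y,z_{[M]},\Xi_S,\tilde\theta).$$
A random object is *$V$-light* if it is a function of $\theta,\tilde\theta,y,z_1,\dots,z_M$ and the datasets outside $V$.

Taylor's theorem and $\int p(l\mid\xi+\tau)\,dl=1$ give $\mathbb E[e^{\tau\rho}\mid\xi]\le e^{c_0\tau^2/2}$. Also $\mathbb E[\rho\mid\xi]=\mathbb E[\rho^2+\rho'\mid\xi]=0$. Thus, except with probability $e^{-c|V|B}$, we have $\|U_V\|\le C$, and $\rho_V$ and any given conditional expectation of it have norm at most $C\sqrt{|V|B}$. We use these bounds inside expectations, since the exceptional events are negligible by Hölder's inequality.

**Lemma 3.** Let $V\subset G$, let $S$ be disjoint from $G$, and let $|G|,|S|\le M/4$.

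1. If $X$ is $V$-light, then $\mathsf I(U_V;X)\le Cd|V|/M$.
2. $\mathsf I(\mathcal B_V;\,y,y_G,z_{[M]},\Xi_S,\mathcal B_{V^c}\mid\theta)\le Cd|V|/|G|$.
3. $\mathsf I(\Xi_V;\mathcal Z(S))\le Cd|V|/M$.

**Lemma 4.** Let $U\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, and let $X$ be any random object. There is a copy $U'$ of $U$, independent of $X$, with $\mathbb E\|U-U'\|_F^2\le2\,\mathsf I(U;X)/d$.

If $\varepsilon=(n+\mathsf I(U;X))/d\le1$, then any vector $v$ and square matrix $Q$ that are functions of $X$, with $\|Q\|\le1$, satisfy
$$\mathbb E\|Uv\|\le C\sqrt{\varepsilon\,\mathbb E\|v\|^2},\qquad\mathbb E\Big\|UQU^\top-\frac{\operatorname{tr}Q}{d}I\Big\|\le C\sqrt\varepsilon.$$

*Proofs.* See Appendix B. ∎

The next lemma describes what a group can know about its own scores.

**Lemma 5.** Let $j\subset S$ be sets of devices with $M^{3/4}\le|j|\le|S|\le M/4$. Put $n=|j|B$, $\mathcal H=\mathcal H_t(S)$ and $e=\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal H)/d$. Uniformly in these sets,
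$$\mathbb E\Big|\tfrac1n\|\mathbb E[\rho_j\mid\mathcal H]\|^2-\Psi(e)\Big|\to0,\qquad\mathbb E\|\operatorname{Cov}(\rho_j\mid\mathcal H)\|_F^2=o(n^2).$$

*Proof.* See Appendix C. ∎

*Choice of groups.* Consider any partition of the devices. Given $\theta$, the joint density of the data, $y^t$ and the group outputs $y_G^t$ factorizes over the groups, apart from a factor that does not involve the data. The groups' datasets are therefore independent given $\theta$ and these outputs.

Let $F_G^t$ be the resulting conditional mean of $\phi_G$. It depends only on $(\theta,y^t,y_G^t)$, and revealing $\Xi$ for other groups does not change it. For distinct groups, $\mathbb E\langle F_G^t,F_{G'}^t\rangle=\mathbb E\langle\phi_G,\phi_{G'}\rangle=0$.

Put $b=\lfloor\ln\ln M\rfloor$. By adding $o(M)$ silent devices, assume that $b^{b+3}$ divides $M$. Order the devices uniformly at random and cut the order into $b^i$ equal intervals. If $G$ is one of them and $j$ runs over its $b$ equal subintervals, orthogonality and the tower property give
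$$\mathbb E\Big\|F_G^t-\sum_{j\subset G}F_j^t\Big\|^2=b\,\mathbb E\|F_j^t\|^2-\mathbb E\|F_G^t\|^2.$$
Hence $b^i\sum_t\mathbb E\|F_G^t\|^2$ is nondecreasing in $i$. It is at most $Cd$, so its increment is at most $Cd/b$ for some $i\in\{3,\dots,b+2\}$.

This choice gives $L=b^i$ *coarse* groups $G$ and $K=bL$ *fine* groups $j$. A fine group holds $n=MB/K$ samples, and
$$\mathbb E\|F_j^t\|^2\le Cn,\qquad\mathbb E\Big\|F_G^t-\sum_{j\subset G}F_j^t\Big\|^2\le Cn.\tag{8}$$

Let $S_r$ be the union of the first $r$ fine groups. Groups outside $S_{2b^3}$ are called *ordinary*; they contain all but $o(M)$ devices. A $\sigma$-field built from some groups includes the membership of those groups only. Information bounds are applied conditionally on the whole order.

Put $\tilde z_j=z_j-z_{[M]}/K$, $\tilde z_G=\sum_{j\subset G}\tilde z_j$ and $\tilde y_j=y_j-y/K$. The variance formula for sampling without replacement and (1) give $\mathbb E\|\tilde y_j\|^2\le Cn$.

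*The numbers $a_t$.* The means $\mathbb E[\theta\mid\mathcal H_t(S_r)]$ form a martingale in $r$. Choose $r_1\in\{b^2,2b^2,\dots,b^3\}$ so that, for every $0\le t\le T$, its increment from $r_1$ to $r_1+b^2$ has second moment at most $Cd/b$. With $q_0=0$, define
$$\epsilon_t=\tfrac1d\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal H_t(S_{r_1})),\qquad q_t=\alpha\Psi(\epsilon_{t-1}),\qquad a_t^2=(q_t-q_{t-1})_++\eta.$$
Since $\|\theta\|^2/d\to1$ in $L^1$, revealing up to $b^2$ further fine groups changes $\epsilon_t$ by $o(1)$ in $L^1$.

For ordinary groups, put $g_{j,0}=0$ and
$$g_{j,t}=\mathbb E[\rho_j\mid\mathcal H_{t-1}(S_{r_1}\cup j)],\qquad\psi_{j,t}=\frac{U_j^\top(g_{j,t}-g_{j,t-1})}{a_t},\qquad\psi_G^t=\sum_{j\subset G}\psi_j^t.$$
Thus $D_t^\top\psi_j^t=U_j^\top g_{j,t}$. The covariance bound in Lemma 5 gives $\mathbb E|\langle g_{j,t},\rho_j-g_{j,t}\rangle|=o(n)$. Taking conditional expectations and using the other bound in that lemma,
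$$\tfrac Kd\langle g_{j,t},g_{j,\tau}\rangle=q_{\min(t,\tau)}+o(1)\quad\text{in }L^1.\tag{9}$$

Suppose that $\|Q\|\le C\ln b$ and $\mathsf I(U_j;Q)\le Cbn$. Expand $\|Q\psi_j^t\|^2$ in the column blocks $Q_\tau$, apply Lemma 4 to each $Q_\tau^\top Q_{\tau'}$, and use (9). This gives
$$K\,\mathbb E\|Q\psi_j^t\|^2\le C\,\mathbb E\|Q\|_F^2+o(d),\quad\text{with }C=1\text{ if }\|Q\|_F^2=O(d)\text{ surely}.\tag{10}$$
The same statement holds with $(G,L)$ in place of $(j,K)$.

In the next two lemmas, $\mathcal Z=\mathcal Z(S_r)$ for any $r_1\le r\le2b^3$, and the groups are ordinary. The first lemma says that a signal can use only the part of the scores that its senders can predict.

**Lemma 6.** If $v$ is a function of $(\mathcal Z,y_j^t)$ and $\mathbb E\|v\|^2=O(n)$, then $\mathbb E\langle U_jv,\rho_j-g_{j,t}\rangle=o(n)$.

*Proof.* See Appendix D. ∎

The second says that the useful part of a group output is extracted linearly, whatever the encoders are.

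**Lemma 7.** Fix $t\in[T]$ and $R\ge1$. There is a $\mathcal Z(S_1)$-measurable $A\in\mathbb R^{d\times ts}$, with $\|A\|\le R$, such that for all $\mathcal Z$-measurable $Q$ with $\|Q\|\le1$,
$$\sum_{j\subset G}\mathbb E\|U_jQ(F_G^t-A\tilde y_j^t)\|\le b\sqrt n\,\big(C/R+o(1)\big),\tag{11}$$
$$L\,\mathbb E\langle F_G^t,Q\tilde z_G^t\rangle=\nu\,\mathbb E\langle A,Q\rangle+O(d/R)+o(d),\tag{12}$$
$$L\,\mathbb E\|Q\tilde z_G^t\|^2=\nu\,\mathbb E\|Q\|_F^2+o(d).\tag{13}$$
The constants do not depend on $R$, although the $o(\cdot)$ terms may.

*Proof.* See Appendix E. ∎

The last lemma extracts the projections. They will be known at time $t$ without access to $\theta$, as the van Trees inequality requires.

**Lemma 8.** There are $r_1\le r_2\le r_3\le r_1+b^2$ and $\mathcal H_t(S_{r_2})$-measurable matrices $H_t\in\mathbb R^{s\times td}$ with the following properties. In probability, $\sum_t\|H_t\|_F^2\le TM\bar P+o(d)$. For ordinary $j$ and all $\mathcal Z(S_{r_3})$-measurable $Q$ with $\|Q\|=O(1)$,
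$$K\,\mathbb E\langle\tilde y_j^t,Q\psi_j^t\rangle=\mathbb E\langle H^t,Q\rangle+o(d).\tag{14}$$

*Proof.* See Appendix F. ∎

### B. Optimal Risk

**Theorem 1.** Under Assumptions 1 and 2,
$$\mathcal R^*-\mathcal D^*\to0.$$
Moreover, A-PMP with suitable deterministic designs has risk $\mathcal R^*+o(1)$.

*Proof.* See Appendix G. ∎

**Remark 2.** The protocols covered include A-DSGD, local training, error accumulation, lattice codes, and adaptive choices of projections or power. In this model and regime, none improves on A-PMP. Some restriction on the SNR is necessary, because with unlimited power one channel use can carry all the data to any precision.

## VI. Bandwidth versus Number of Iterations

For $k\ge0$, let $\pi_k=\min\{(k+1)\delta,1\}-\min\{k\delta,1\}$. Define $\bar e_t=\bar e_t(\alpha)$ by
$$\bar e_t=\sum_{k\ge0}\frac{\pi_k}{1+\bar q_{t-k}},\qquad\bar q_t=\begin{cases}\alpha\Psi(\bar e_{t-1}),&t\ge1,\\0,&t\le0.\end{cases}\tag{15}$$
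If the coordinates are sent cyclically, $s$ at a time, then $\pi_k$ is the fraction that was last sent $k$ iterations ago.

**Theorem 2.** Under Assumptions 1 and 2 with $\Lambda=W=I$,
$$\bar e_T(\alpha)\le\liminf\mathcal R^*\le\limsup\mathcal R^*\le\bar e_T\Big(\frac{\alpha\gamma}{1+\gamma}\Big).$$
In particular, (15) is the optimal learning curve when $\gamma\to\infty$ after $d\to\infty$.

Now let $p(\cdot\mid\xi)=\mathcal N(\xi,\varsigma)$ with $\varsigma>0$, and let $\alpha\ge1$. Let $\theta^*$ minimize the strongly convex empirical loss $\sum_i(l_i-\langle u_i,\vartheta\rangle)^2+\varsigma\|\vartheta\|^2$. Its condition number tends to
$$\kappa=\frac{\varsigma+(\sqrt\alpha+1)^2}{\varsigma+(\sqrt\alpha-1)^2}.$$

**Corollary 1.** In the setting of Theorem 2, consider this model with $1/\delta$ an integer. As $d\to\infty$ and then $\gamma\to\infty$, the least value of $\mathbb E\|\theta_T-\theta^*\|^2/d$ over all protocols tends to $\bar e_T-\bar e_\infty$. As $T\to\infty$, this equals $\exp\{-(\beta_\delta+o(1))\delta T\}$, where $\beta_\delta>0$ solves
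$$\delta\,\frac{e^{\beta}-1}{1-e^{-\delta\beta}}=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2.\tag{16}$$
The exponent $\beta_\delta$ increases strictly as $\delta$ decreases, and $\beta_\delta\le2\beta_1/(1+\delta)$. As $\kappa\to\infty$,
$$\beta_\delta\sim\frac{8}{(1+\delta)\sqrt\kappa}.$$

*Proofs.* See Appendix H. ∎

**Remark 3.** In these limits, reaching a small error $\varepsilon$ takes $sT\sim(d/\beta_\delta)\ln(1/\varepsilon)$ channel uses. For large $\kappa$, the costs at $s=d/2$, $d/5$ and $d/10$ are in the ratio $1.5:1.2:1.1$. This agrees qualitatively with the improvement and saturation in [1, Fig. 7], which concerns a different dataset and algorithm.

## VII. Conclusions

For Gaussian generalized linear models with many devices and a fixed total SNR, the search over all interactive codes reduces to a deterministic linear design problem. Uncoded transmission of common projections is asymptotically optimal at every bandwidth ratio and power.

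We solved the design problem in closed form only for an isotropic parameter at high SNR. The results concern a fixed number of iterations and give no useful bound at finite $d$. Sparse priors and non-identically distributed datasets, for which local sparsification may matter, remain open.

## Appendix A: Proof of Lemma 2

We use state evolution with memory, [13, Theorem 1], which builds on [14]. Embedding a rectangular matrix in a symmetric one gives the following form.

Let $\tilde U\in\mathbb R^{MB\times d}$ have independent $\mathcal N(0,1/d)$ entries. Let $f_t$ and $h_t$ be deterministic $O(1)$-Lipschitz maps of norm $O(\sqrt d)$ at the origin. Consider
$$\tilde\omega_t=\tilde Uf_t(w^{t-1})-\sum_{\tau<t}c'_{t-1,\tau}h_\tau,\qquad w_t=\tilde U^\top h_t(\tilde\omega^t)-\sum_{\tau\le t}c_{t,\tau}f_\tau.\tag{17}$$
Define centered Gaussian sequences $(\tilde\omega_t)$ and $(w_t)$ recursively, with covariances $d^{-1}\mathbb E\langle f_t,f_\tau\rangle I$ and $d^{-1}\mathbb E\langle h_t,h_\tau\rangle I$, respectively. Suppose the coefficients in (17) are $1/d$ times the expected traces of $\partial f_t/\partial w_\tau$ and $\partial h_t/\partial\tilde\omega_\tau$ under these laws. Then the iterates can be coupled with the Gaussian sequences within distance $o(\sqrt d)$ in probability.

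Pass to a subsequence on which the scalar parameters of the design converge, and put $\mu_t=1-e_{t-1}$. The full feature matrix can be written as
$$U=\xi\theta^\top/\|\theta\|^2+\tilde U\big(I-\theta\theta^\top/\|\theta\|^2\big),$$
with $\tilde U$ independent of $(\theta,\xi,l,\zeta,z)$. Condition on the latter variables. In (17), take $f_1=0$ and
$$f_{t+1}=\Gamma_t\big(H^t(D_t\theta+w^t)+z^t\big)-\mu_{t+1}\theta.$$
Let $h_t$ act coordinatewise by (6), with $\omega_\tau=\tilde\omega_\tau+\mu_\tau\xi$. These maps are Lipschitz by (5) and because $-c_0\le\partial_\omega g_e\le0$. For the lower bound, $\partial_\omega g_e=\mathbb E[\rho'\mid l,\omega]+\operatorname{Var}(\rho\mid l,\omega)$. The upper bound holds because Gaussian convolution preserves log-concavity.

Induction and the law of large numbers identify the limiting laws. By (7), the $w_t$ are independent standard normal vectors. Since posterior means in (3) form a martingale, $\langle f_t,f_\tau\rangle/d\to\mu_{\min(t,\tau)}-\mu_t\mu_\tau$. This is the covariance of the Brownian bridge, so $(\omega^t,\xi,l)$ has the law used in (6). The required coefficients differ from those of Algorithm 1 by $o(1)$.

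We now compare with Algorithm 1, at first ignoring silence. Up to errors of norm $o(\sqrt d)$, induction gives
$$U\theta_{t-1}=\mu_t\xi+\tilde Uf_t,\qquad U^\top h_t=\alpha\,\mathbb E[\xi h_t]\,\theta+\tilde U^\top h_t.$$
The second relation uses the independence of the algorithm's $h_t$ from $\tilde U\theta/\|\theta\|$. Gaussian integration by parts in $\xi$ gives $\alpha\,\mathbb E[\xi h_t]=a_t+\sum_{\tau\le t}c_{t,\tau}\mu_\tau$. Hence
$$U^\top h_t-o_t=a_t\theta+w_t+o(\sqrt d).$$
Errors of this size remain $o(\sqrt d)$ in later iterations, because all maps are Lipschitz. The PS therefore observes (3) up to $o(\sqrt d)$.

It remains to check the power. Apply Lemma 4 to the deterministic products of the blocks of $H_t$, using $B=o(d)$. Apply the law of large numbers and (7) within each device, using $B\to\infty$. All but $o(M)$ devices then satisfy
$$\|H_tv_m^t\|^2=\big(\|H_t\|_F^2+o(d)\big)/M,$$
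so by (5) they are never silenced. The remaining devices carry $o(d)$ of $\sum_\tau\|h_\tau\|^2$, by the Gaussian coupling and uniform integrability. Their silence causes another $o(\sqrt d)$ error.

The loss thus differs from the value of the design by $o(1)$ in probability. The final projection makes it uniformly integrable. ∎

## Appendix B: Proofs of Lemmas 3 and 4 and Proposition 1

*Lemma 3.* The datasets are independent given $\theta$. The information about $\mathcal B_V$ is therefore at most the sum, over $m\in V$, of the information about $\mathcal B_m$ given all other datasets. Under this conditioning, the other devices' inputs can be subtracted. What remains is a Gaussian channel with feedback and input $x_m$. If its noise variance is $\sigma^2$, comparison with a silent device bounds its information by $T\bar P/(2\sigma^2)\le Cd/(M\sigma^2)$.

In part 1 the noise variance is $\eta$. In part 2 there are two observations, whose noises are conditionally independent with variances $\eta$ and at least $c|G|/M$.

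For part 3, use the chain rule. Each sample carries at most $c_0/2$ nats about $\theta$, since $D_{\rm KL}(p(\cdot\mid\xi)\,\|\,p(\cdot\mid0))\le c_0\xi^2/2$. Next, $\mathsf I(z_V;z_{S^c})\le CTs|V|/M$. Finally, given $\theta,z_{[M]},\Xi_S$, the output $y$ contributes at most $Cd|V|/M$, as in part 1. ∎

*Lemma 4.* Talagrand's inequality [15] states that $W_2^2(\mu,\mathcal N)\le2\sigma^2D_{\rm KL}(\mu\|\mathcal N)$ for $\mathcal N=\mathcal N(0,\sigma^2I)$. Applying it to the law of $U$ given $X$ yields $U'$.

We have $\mathbb E\|U'v\|^2=(n/d)\mathbb E\|v\|^2$. The Hanson–Wright inequality and a net of the sphere in $\mathbb R^n$ give $\mathbb E\|U'QU'^\top-(\operatorname{tr}Q/d)I\|\le C\sqrt{n/d}$; see [22]. Replacing $U'$ by $U$ costs at most $\|U-U'\|_F\|v\|$ in the first bound and $(\|U\|+\|U'\|)\|U-U'\|_F$ in the second. Now use Cauchy–Schwarz. ∎

*Proposition 1.* Let $X$ be the collection of all strings, and put $F_m=\mathbb E[\phi_m\mid\theta,X]$. The datasets are independent given $(\theta,X)$, so the $F_m$ are orthogonal. Since $\mathsf I(U_m;\theta,X)=o(d)$, Lemma 4 gives
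$$\mathbb E\|F_m\|^2=\mathbb E\langle U_mF_m,\rho_m\rangle\le o(1)\sqrt{B\,\mathbb E\|F_m\|^2}.$$
Thus $\sum_m\mathbb E\|F_m\|^2=o(d)$. Integration by parts gives $\mathbb E[\theta\mid X]=\Lambda\,\mathbb E[\sum_mF_m\mid X]$, whose second moment is therefore $o(d)$. ∎

## Appendix C: Proof of Lemma 5

Choose two distinct samples of $j$ uniformly at random. Denote their features, inner products and labels by $U_\circ$, $\xi_\circ$ and $l_\circ$. Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law under which these two labels are instead drawn independently from $p(\cdot\mid0)$, with the protocol unchanged.

*The posterior under $\mathbb Q$.* Let $\mathcal C$ consist of $y^t$, $y_S^t$ and the other samples of $S$. The likelihood of $(y^t,\Xi_S)$ depends on $\theta$ only through those other samples and through the density of $y^t-y_S^t$ under the given feedback. Hence $\theta$ and $\Xi_S$ are independent given $\mathcal C$.

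Let $\mu$ be the posterior given $\mathcal H$. It is a function of $(\mathcal C,\tilde\theta)$. Denote its mean by $\hat\theta$ and its covariance by $\Sigma$, and put $e'=\operatorname{tr}\Sigma/d$. For any prior, the derivative of $\mathbb E\operatorname{tr}\Sigma$ with respect to $\lambda$ is $-\mathbb E\|\Sigma\|_F^2$ [18]. Averaging over $\lambda$ gives $\mathbb E\|\Sigma\|_F^2\le d\sqrt M=o(d^2)$. Since $\|\theta\|^2/d\to1$, independent draws $\theta,\theta'$ from $\mu$ satisfy, in probability,
$$\|\theta-\hat\theta\|^2/d=e'+o(1),\qquad\|\theta-\theta'\|^2/d=2e'+o(1).\tag{18}$$

Part 2 of Lemma 3 also holds under $\mathbb Q$. Apply it with $G=S$, with $V$ the devices holding the two samples, and with no revealed set. This gives $\mathsf I(U_\circ;\mathcal C)\le CdM^{-3/4}$.

Construct $U'$ as in Lemma 4 from $(U_\circ,\mathcal C)$ and fresh randomness. Given $\mathcal C$, the pair $(U_\circ,U')$ is independent of $(\theta,\tilde\theta)$. The observation $\tilde\theta$ estimates any fixed unit linear functional of $\theta$ with variance $1/\lambda$. Therefore
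$$\mathbb E\|(U_\circ-U')(\theta-\hat\theta)\|^2\le CM^{-3/4}M^{1/2}\to0.$$

For $\tau\in\mathbb R^2$, consider $\int e^{\mathrm i\langle\tau,U'(\theta-\hat\theta)\rangle}d\mu$. Over $U'$, its mean and second absolute moment are
$$\int e^{-\|\tau\|^2\|\theta-\hat\theta\|^2/2d}\,d\mu\qquad\text{and}\qquad\iint e^{-\|\tau\|^2\|\theta-\theta'\|^2/2d}\,d\mu\,d\mu.$$
By (18), it equals $\exp(-e'\|\tau\|^2/2)+o(1)$ in probability. With $\omega_\circ=U_\circ\hat\theta$, the conditional law of $\xi_\circ$ given $\mathcal H$ is thus weakly close to $\mathcal N(\omega_\circ,e'I)$ in probability.

*Transfer to $\mathbb P$.* The density $d\mathbb P/d\mathbb Q$ is the product of $p(l_i\mid\xi_i)/p(l_i\mid0)$ over the two samples. The pair $(l_\circ,\xi_\circ)$ converges in law under both measures, so they are mutually contiguous. The $\mathbb P$-posterior is $\mu$ reweighted by this density.

The second relation in (18) therefore also holds for the $\mathbb P$-posterior, which gives $e-e'\to0$. Reweighting the Gaussian approximation gives, for the two samples $i,i'$,
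$$\mathbb E[\rho_i\mid\mathcal H]-g_e(l_i,\omega_i)\to0,\qquad\operatorname{Cov}(\rho_i,\rho_{i'}\mid\mathcal H)\to0\tag{19}$$
in probability. The scores are sub-Gaussian, so their conditional moments are uniformly integrable. The second claim of the lemma follows.

*The law of $\omega_\circ$.* Take a subsequential limit of $(e,\omega_\circ,\xi_\circ,l_\circ)$. Under $\mathbb P$, the variable $e$ does not depend on the chosen pair, and the empirical law of $(\xi_i,l_i)$ over $j$ has a deterministic limit. In the limit, $(\xi_\circ,l_\circ)$ is therefore independent of $e$.

Undoing the reweighting shows that, in the limit under $\mathbb Q$, $\xi_\circ$ is standard normal and independent of $(e,l_\circ)$. Given also $\omega_\circ$, its law is $\mathcal N(\omega_\circ,eI)$. Dividing characteristic functions gives $\omega_\circ\sim\mathcal N(0,(1-e)I)$ given $(e,l_\circ)$.

Consequently, in the limit under $\mathbb P$ and given $e$, the two triples $(\omega_i,\xi_i,l_i)$ are independent with the law in (2). By (19), the expected product of $\mathbb E[\rho_i\mid\mathcal H]^2-\Psi(e)$ over the two samples tends to zero. Up to $O(1/n)$, this expectation is the mean square of the difference in the first claim. ∎

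## Appendix D: Proof of Lemma 6

Put $\mathcal K=\mathcal H_{t-1}(S_{r_1}\cup j)$ and $\mathcal P=\mathcal H_{t-1}(S_{r_1})\vee\sigma(y_j^t)$. Then $\mathcal K=\mathcal P\vee\sigma(\Xi_j)$.

Fix $k$ and draw $k$ conditionally independent copies of $\mathcal Z$ given $\mathcal K$. Let $\mathsf V$ and $\mathsf R$ have as their columns the corresponding copies of $v$ and $\rho_j-g_{j,t}$. By conditional independence and Lemma 3,
$$\mathsf I(U_j;\mathsf V)\le\mathsf I(U_j;\mathcal P)+k\,\mathsf I(\Xi_j;\mathcal Z\mid\mathcal P)\le Cd+Ckn.$$
Here $\mathsf I(\Xi_j;\mathcal Z\mid\mathcal P)\le\mathsf I(\Xi_j;\mathcal Z)$, because $y_j^t$ is a function of $\Xi_j$ and $\mathcal H_{t-1}(S_{r_1})\subset\mathcal Z$. For large $d$, Lemma 4 thus gives $U'$ independent of $\mathsf V$, with $\mathbb E\|U_j-U'\|_F^2\le C$ and $C$ independent of $k$.

The diagonal entries of $\mathsf R^\top\mathsf R$ are at most $Cn$ with high probability. The off-diagonal entries have second moment $\mathbb E\|\operatorname{Cov}(\rho_j\mid\mathcal K)\|_F^2=o(n^2)$. Hence $\|\mathsf R\|^2\le Cn$ with probability $1-o(1)$, again with $C$ independent of $k$. On this event,
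$$|\langle U_j\mathsf V,\mathsf R\rangle|\le\|U'\mathsf V\|_F\|\mathsf R\|_F+C\sqrt n\,\|U_j-U'\|_F\|\mathsf V\|_F.$$
The right side has expectation at most $o(n)+C\sqrt k\,n$. The complementary event contributes $o(n)$ by Hölder's inequality.

The expectation of $\langle U_j\mathsf V,\mathsf R\rangle$ is $k$ times the quantity in the lemma. Divide by $kn$, let $d\to\infty$, and then let $k\to\infty$. ∎

## Appendix E: Proof of Lemma 7

We omit the superscript $t$. Let $\Omega$ be generated by $\theta$, $\tilde\theta$, all datasets, $z_0$, $z_{[M]}$ and the order of the devices. It determines $y$ and every channel input. Given $\Omega$, the vectors $\tilde z_j$ are centered Gaussian, with cross-covariances $\frac\nu K(\mathbb 1\{j=j'\}-\frac1K)I$.

Given $\Omega$, $F_G$ is a function of $\tilde z_G$ and $F_j$ is a function of $\tilde z_j$. Write their Hermite expansions as
$$F_G=F_G^{(0)}+A_G\tilde z_G+F_G^{(\ge2)},\qquad F_j=F_j^{(0)}+A_j\tilde z_j+F_j^{(\ge2)}.$$
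The coefficients $F_j^{(0)}$ and $A_j$ depend only on $\theta,y,z_{[M]}$ and the membership and data of $j$. By (8), $\mathbb E\|A_j\|_F^2\le Cd$.

*Higher degrees are small.* Corresponding coordinates of $\tilde z_j$ and $\tilde z_G$ have correlation at most $b^{-1/2}$. Their Hermite components of degree at least two therefore have correlation at most $1/b$. Writing $\|\cdot\|_2$ for the $L^2$ norm,
$$\|F_G^{(\ge2)}\|_2\le\Big\|F_G-\sum_{j\subset G}F_j\Big\|_2+\frac1b\sum_{j\subset G}\|F_j\|_2\le C\sqrt n.$$

*The slopes agree.* The joint covariance of $(\tilde z_j)_{j\subset G}$ is at least $\nu I/(2K)$. The degree-one part of (8) thus gives $\mathbb E\|A_G-A_j\|_F^2\le Cd/b$. The slopes of two fine groups in $G$ are then close as well. All pairs of distinct fine groups have the same joint law, so
$$\mathbb E\|A_G-A_1\|_F^2\le Cd/b,$$
where $A_1$ is the slope of the first fine group. Together with the degree-zero part of (8), this shows
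$$F_G=\sum_{j\subset G}\big(F_j^{(0)}+A_1\tilde z_j\big)+\mathrm{err},\qquad\mathbb E\|\mathrm{err}\|^2\le Cn.\tag{20}$$

*Truncation.* Let $I-\Pi$ project onto the left singular vectors of $A_1$ with singular values above $R$, and put $A=\Pi A_1$. Then
$$\mathbb E\operatorname{tr}(I-\Pi)\le Cd/R^2,\qquad\mathbb E\|A_1-A\|_*\le Cd/R.$$
Lemma 4 gives $\mathbb E\|U_GQ(I-\Pi)\|^2\le C/R^2+o(1)$. By Cauchy–Schwarz, replacing $F_G$ by $\Pi F_G$ in (11) costs at most $b\sqrt n\,(C/R+o(1))$.

*Proof of (11).* For $j\subset G$, write
$$\Pi F_G-A\tilde y_j=c_j+v_j,\qquad c_j=\sum_{j'\subset G,\ j'\ne j}\big(\Pi F_{j'}^{(0)}+A\tilde z_{j'}\big).$$
The vector $Qc_j$ is $j$-light and has second moment at most $Cbn$. Lemmas 3 and 4 give $\mathbb E\|U_jQc_j\|\le C\sqrt{n/L}$.

By (20), $\mathbb E\|v_j\|^2\le CR^2n$. Moreover,
$$y_j+\sum_{j'\subset G,\ j'\ne j}\tilde z_{j'}=y_G-x_{G\setminus j}-\tfrac{b-1}{K}z_{[M]}.$$
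Hence $Qv_j$ is a function of $(\mathcal Z,\mathcal B_{G\setminus j},y_G)$. By part 2 of Lemma 3, it carries at most $Cd/b$ nats about $U_j$. Thus $\mathbb E\|U_jQv_j\|\le CR\sqrt{n/b}$, which proves (11).

*Proof of (12) and (13).* Given $\Omega$ and $\mathcal Z$, the vector $\tilde z_G$ has covariance $(1-o(1))\nu I/L$. Its conditional mean has second moment $O(d/L^2)$. This gives (13). With (20), it also gives $L\,\mathbb E\langle F_G,Q\tilde z_G\rangle=\nu\,\mathbb E\langle A_1,Q\rangle+o(d)$. The bound on $\|A_1-A\|_*$ yields (12). ∎

## Appendix F: Proof of Lemma 8

For an ordinary $j$, put $\mathcal L_t(Q)=K\,\mathbb E\langle\tilde y_j(t),Q\psi_j^t\rangle$. Whenever (10) applies,
$$|\mathcal L_t(Q)|\le C\sqrt{d\,\mathbb E\|Q\|_F^2}+o(d).\tag{21}$$

For $r_1\le r\le r_1+b^2$, let $N_{t,r}=K\,\mathbb E[\tilde y_j(t)\psi_j^{t\top}\mid\mathcal Z(S_r)]$. This matrix is the same for all ordinary $j$. Clip its singular values at $\ln b$ to obtain $\hat H_{t,r}$.

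Among $\mathcal Z(S_r)$-measurable $Q$ with $\|Q\|\le\ln b$, the matrix $\hat H_{t,r}$ maximizes $2\mathcal L_t(Q)-\mathbb E\|Q\|_F^2$. Call the maximum $\Phi_{t,r}$. Since clipping is a projection onto a convex set, every such $Q$ satisfies
$$2\mathcal L_t(Q)-\mathbb E\|Q\|_F^2\le\Phi_{t,r}-\mathbb E\|Q-\hat H_{t,r}\|_F^2.\tag{22}$$
By (21), $\Phi_{t,r}$, $\mathbb E\|\hat H_{t,r}\|_F^2$ and $\mathcal L_t(\hat H_{t,r})$ are all at most $Cd$. Therefore
$$(\ln b)\,\mathbb E\|N_{t,r}-\hat H_{t,r}\|_*=\mathbb E\langle\hat H_{t,r},N_{t,r}-\hat H_{t,r}\rangle\le Cd.\tag{23}$$

*Removing the dependence on $\theta$ and on the future.* The value $\Phi_{t,r}$ is nondecreasing in $r$. Choose $r$ and $r_3=r+b$ in the above range so that $\sum_t(\Phi_{t,r_3}-\Phi_{t,r})\le Cd/b$.

By orthogonality of martingale increments, there is $r_2\in[r,r_3)$ for which the matrices
$$H_t=\mathbb E[\hat H_{t,r}\mid\mathcal H_t(S_{r_2})]$$
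change by at most $Cd/b$ in mean squared Frobenius norm when group $r_2+1$ is revealed. By exchangeability, the same holds when $j$ is revealed instead.

Draw $b$ conditionally independent copies of $\hat H_{t,r}$ given $\mathcal K=\mathcal H_t(S_{r_2}\cup j)$. Let $Q$ be their average minus $H_t$. Then $\|Q\|\le2\ln b$ and $\mathbb E\|Q\|_F^2\le Cd/b$. Conditional independence and part 3 of Lemma 3 give $\mathsf I(U_j;Q)\le C(b+1)n$.

Both $\tilde y_j(t)$ and $\psi_j^t$ are $\mathcal K$-measurable. Hence, by (21),
$$\mathcal L_t(\hat H_{t,r})-\mathcal L_t(H_t)=\mathcal L_t(Q)=o(d).$$
Jensen's inequality now gives $2\mathcal L_t(H_t)-\mathbb E\|H_t\|_F^2\ge\Phi_{t,r}-o(d)$. Applying (22) at $r_3$,
$$\mathbb E\|H_t-\hat H_{t,r_3}\|_F^2=o(d).\tag{24}$$

*Proof of (14).* Equations (23) and (24) give (14) for the blocks of $Q$ on and below the diagonal. A block $(\tau,\tau')$ with $\tau'>\tau$ contributes
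$$K\,\mathbb E\langle U_jv,g_{j,\tau'}-g_{j,\tau'-1}\rangle,\qquad v=Q_{\tau\tau'}^\top\tilde y_j(\tau)/a_{\tau'}.$$
This is $o(d)$ by Lemma 6, applied at times $\tau'$ and $\tau'-1$.

*The energy bound.* Let $X^2=\sum_t\|\hat H_{t,r_3}\|_F^2$ and $\mathcal E=\{X^2>TM\bar P\}$. Put $Q_t=\mathbb 1_{\mathcal E}\sqrt d\,\hat H_{t,r_3}/X$. Then $\|Q_t\|\le C\ln b$ and $\sum_t\|Q_t\|_F^2=d\,\mathbb 1_{\mathcal E}$. By the definition of clipping,
$$\sqrt d\,\mathbb E[\mathbb 1_{\mathcal E}X]\le\sum_t\mathcal L_t(Q_t).$$

Let $\bar x=x_{S_{r_3}^c}/(K-r_3)$. The difference between $\tilde y_j$ and $x_j-\bar x$ is the $j$-light vector $z_j$ plus a vector of second moment $O(d/K^2)$. By Lemma 4 and (10), replacing $\tilde y_j$ by $x_j-\bar x$ changes the right side by $o(d)$.

Given all data, all noises and $\mathcal Z(S_{r_3})$, the set $j$ is a uniform subset of the remaining devices. The conditional second moment of $x_j-\bar x$ is thus at most $TM\bar P/(K-r_3)$. Cauchy–Schwarz and the sharp form of (10) give
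$$\sqrt d\,\mathbb E[\mathbb 1_{\mathcal E}X]\le\mathbb P(\mathcal E)\sqrt{d\,TM\bar P}+o(d).$$
Hence $\mathbb E(X-\sqrt{TM\bar P})_+=o(\sqrt d)$, and (24) completes the proof. ∎

## Appendix G: Proof of Theorem 1

Lemmas 1 and 2, with $\eta\to0$ slowly enough, give A-PMP schemes of risk $\mathcal D^*+o(1)$.

For the converse, consider the random design $(a_t,H_t/\sqrt\nu)_{t\in[T]}$ constructed in Section V-A. Let $J_t,C_t,e_t$ refer to this design. They are measurable with respect to $\mathcal H_t(S_{r_2})$.

Fix $t$ and abbreviate $\mathcal H=\mathcal H_t(S_{r_2})$, $H=H^t$ and $D=D_t$. We omit the superscript $t$ elsewhere too. Let $P\succeq0$ be $\mathcal H$-measurable, with $\|P\|=O(1)$.

*Step 1: the group scores.* For $t\ge1$, write $\simeq$ for equality up to $O(d/R)+o(d)$. For ordinary $G$ and bounded $\mathcal Z(S_{r_3})$-measurable $Q$, (11) and (14) give
$$L\,\mathbb E\langle F_G,Q\psi_G\rangle\simeq K\,\mathbb E\langle A\tilde y_j,Q\psi_j\rangle\simeq\mathbb E\langle AH,Q\rangle.\tag{25}$$
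Next use (11), then Lemma 6 to replace $\rho_j$ by $g_{j,t}$, and then (11) again. This gives
$$L\,\mathbb E\langle F_G,PF_G\rangle=L\,\mathbb E\langle F_G,P\phi_G\rangle\simeq L\,\mathbb E\langle F_G,PD^\top\psi_G\rangle.\tag{26}$$

Put $V_G=D^\top H^\top(HH^\top+\nu I)^{-1}(H\psi_G+\tilde z_G)$. Then
$$D^\top\psi_G-V_G=\nu D^\top(H^\top H+\nu I)^{-1}\psi_G-D^\top H^\top(HH^\top+\nu I)^{-1}\tilde z_G.$$
Both coefficient matrices are bounded, whatever $H$ is. Pair this expression with $PF_G$ and apply (25) and (12). The two terms cancel, because $H(H^\top H+\nu I)^{-1}=(HH^\top+\nu I)^{-1}H$.

We may therefore replace $D^\top\psi_G$ by $V_G$ in (26). Neither side then depends on $R$, so we can let $R\to\infty$ after $d\to\infty$. Using $2\langle F,PV\rangle\le\langle F,PF\rangle+\langle V,PV\rangle$,
$$L\,\mathbb E\langle F_G,PF_G\rangle\le L\,\mathbb E\langle V_G,PV_G\rangle+o(d)\le\mathbb E\operatorname{tr}(PJ_t)+o(d).\tag{27}$$
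The last inequality uses (10) and (13). The cross term between $\psi_G$ and $\tilde z_G$ is $o(d)$ by Lemma 4, since $\tilde z_G$ and the coefficients are $G$-light. For $t=0$ we have $F_G=0$, so the resulting bound is trivial.

*Step 2: the van Trees bound.* The gradient of the log-posterior of $\theta$, given all data, all noises and $\tilde\theta$, is
$$\varphi=\phi_{[M]}-\Lambda^{-1}\theta+\sqrt\lambda\,w.$$
Integration by parts gives
$$\mathbb E\langle\varphi,P\varphi\rangle=\mathbb E\operatorname{tr}\Big[P\Big(\Lambda^{-1}+\lambda I-\sum_i\rho_i'u_iu_i^\top\Big)\Big].$$

Let $\bar\varphi$ be the conditional mean of $\varphi$ given $\theta$, $\mathcal H_t(S_{2b^3})$, the order of the devices, and the outputs $y_G^t$ of the ordinary coarse groups. By conditional independence of these groups,
$$\mathbb E\langle\bar\varphi,P\bar\varphi\rangle=\mathbb E\langle\varphi,P\varphi\rangle-\sum_{G\text{ ordinary}}\mathbb E\big[\langle\phi_G,P\phi_G\rangle-\langle F_G,PF_G\rangle\big].$$
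For each ordinary $G$, the matrix $P$ is $G$-light. With sums over the samples of $G$, Lemma 4 gives
$$\mathbb E\Big[\langle\phi_G,P\phi_G\rangle+\sum_i\rho_i'\langle u_i,Pu_i\rangle\Big]=\mathbb E\Big[\frac{\operatorname{tr}P}d\sum_i(\rho_i^2+\rho_i')\Big]+o(bn)=o(bn).$$
The last step is the law of large numbers. The samples in $S_{2b^3}$ contribute $o(d)$. Combining these relations with (27),
$$\mathbb E\langle\bar\varphi,P\bar\varphi\rangle\le\mathbb E\operatorname{tr}(PC_t^{-1})+o(d).\tag{28}$$

Let $\hat\theta=\mathbb E[\theta\mid\mathcal H]$, and let $W'\succeq0$ be bounded and $\mathcal H$-measurable. Another integration by parts gives
$$-\mathbb E\langle\theta-\hat\theta,W'C_t\bar\varphi\rangle=\mathbb E\operatorname{tr}(W'C_t).$$
Expand $\mathbb E\|W'^{1/2}(\theta-\hat\theta+C_t\bar\varphi)\|^2\ge0$ and use (28) with $P=C_tW'C_t$. We obtain
$$\mathbb E\operatorname{tr}\big(W'\operatorname{Cov}(\theta\mid\mathcal H)\big)\ge\mathbb E\operatorname{tr}(W'C_t)-o(d).\tag{29}$$

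*Step 3: feasibility.* Take $W'$ to be $I$ on the event $\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal H)<de_t$, and zero otherwise. By (29) and the choice of $r_1$, we get $\mathbb E(e_t-\epsilon_t)_+\to0$. Hence $q_t\le\alpha\Psi(e_{t-1})+o(1)$ in probability.

Equation (9) implies $q_t\ge q_{t-1}-o(1)$, so
$$\sum_{\tau\le t}a_\tau^2\le\alpha\Psi(e_{t-1})+T\eta+o(1).$$
Together with Lemma 8, this shows that the random design is $(T+2)\eta$-feasible with probability tending to one.

Finally, (29) with $t=T$ and $W'=W$ bounds the risk of the protocol from below by the expected value of this design, up to $o(1)$. Apply Lemma 1, let $d\to\infty$, and then let $\eta\to0$. ∎

## Appendix H: Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Consider a feasible design. We have $J_\tau\preceq D_\tau^\top D_\tau\preceq\alpha\Psi(e_{\tau-1})I$. Also $J_t-J_{t-k}$ has rank at most $ks$, since it comes from $ks$ additional scalar observations in (3).

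The $(ks+1)$-th largest eigenvalue of $J_t$ is therefore at most $\alpha\Psi(e_{t-k-1})$ for $k<t$, and it is zero for $k\ge t$. Summing the eigenvalues of $(I+J_t)^{-1}$ and using induction gives $e_t\ge\bar e_t(\alpha)-o(1)$.

For the upper bound, let $e_t'=\bar e_t(\alpha\gamma/(1+\gamma))$. This sequence is nonincreasing, by induction in (15). Choose $a_t$ so that $\sum_{\tau\le t}a_\tau^2=\alpha\Psi(e_{t-1}')=:q_t'$. Let $H_t$ select the next $\min(s,d)$ coordinates, in cyclic order, of
$$\sqrt{\gamma/q_t'}\ \sum_{\tau\le t}a_\tau\psi_\tau,$$
with $H_t=0$ if $q'_t=0$. Then $\|H_t\|_F^2\le\gamma s$, and each selected coordinate of $\theta$ is observed at SNR $\gamma q_t'/(1+\gamma)$.

Using only the latest observation of each coordinate shows that $e_t\le e_t'+o(1)$. The design is therefore $o(1)$-feasible. Lemma 1 and Theorem 1 complete the proof. ∎

*Corollary 1.* Here $\Psi(e)=1/(\varsigma+e)$. For $t\ge1/\delta$, (15) becomes
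$$\bar e_t=\delta\sum_{k=1}^{1/\delta}f(\bar e_{t-k}),\qquad f(e)=\frac{\varsigma+e}{\varsigma+e+\alpha}.$$
The sequence decreases to the unique positive fixed point $\bar e_\infty$ of $f$, and stays strictly above it.

The minimizer $\theta^*$ is the posterior mean given all data. The Marchenko–Pastur law gives $\mathbb E\|\theta^*-\theta\|^2/d\to\bar e_\infty$. For every protocol,
$$\mathbb E\|\theta_T-\theta\|^2=\mathbb E\|\theta_T-\theta^*\|^2+\mathbb E\|\theta^*-\theta\|^2.$$
Theorem 2 now proves the first claim.

Put $\varrho=f'(\bar e_\infty)=\alpha/(\varsigma+\bar e_\infty+\alpha)^2<1$. The fixed point equation gives $\sqrt\varrho+1/\sqrt\varrho=(\varsigma+\alpha+1)/\sqrt\alpha$, that is,
$$\varrho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$
For any $\varrho_-<\varrho<\varrho_+$, the error $\bar e_t-\bar e_\infty$ eventually lies between $\varrho_-$ and $\varrho_+$ times the average of the previous $1/\delta$ errors. Comparison with geometric sequences shows that its exponent solves
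$$\varrho\,\delta\sum_{k=1}^{1/\delta}e^{k\delta\beta}=1,$$
which is (16).

The left side of (16) increases strictly in both $\beta$ and $\delta$, which gives the monotonicity. Jensen's inequality gives $\beta_\delta(1+\delta)/2\le\ln(1/\varrho)=\beta_1$. The two sides are asymptotically equal as $\varrho\to1$, by Taylor expansion. Finally, $\beta_1\sim4/\sqrt\kappa$. ∎
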